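\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\est}{\widehat{\theta}}
\newcommand{\pto}{\xrightarrow{\ p\ }}
\newcommand{\dto}{\xrightarrow{\ d\ }}
\newcommand{\sumn}{\sum_{n=1}^{N}}

\title{A Short Proof of the Asymptotic Theory for the\\ State Heterogeneous GARCH-It\^o Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In the state heterogeneous GARCH-It\^o model of Chun and Kim (2021), an observed binary state selects the coefficients of a diffusion each day. Inference for this model rests on the asymptotic normality of a quasi-maximum likelihood estimator built from realized volatilities. In this paper, we give a short proof of that theorem. The GARCH volatility is a power series in the parameters with non-negative coefficients, so one application of Jensen's inequality bounds all of its derivatives on the whole parameter space. A quadratic lower bound on the contrast, obtained from Cramer's rule, then gives the convergence rate with no preliminary consistency theorem. The argument also justifies the Wald test, and it uses neither stationarity nor ergodicity.
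\end{abstract}

\section{Introduction}

The volatility of asset returns is persistent, and its dynamics change with market conditions. GARCH models (Engle, 1982; Bollerslev, 1986) describe the first feature, and their threshold and switching versions (Glosten et al., 1993; Hamilton and Susmel, 1994) describe the second. To fit such daily models with intraday prices, Kim and Wang (2016) embedded the GARCH recursion in an It\^o diffusion. Later variants allow for jumps (Song et al., 2021) and overnight returns (Kim et al., 2022). Chun and Kim (2021), hereafter CK, let the coefficients depend on an observed state, and they called the result the state heterogeneous GARCH-It\^o (SG-It\^o) model. Their central result, Theorem 4, is the asymptotic normality of the quasi-maximum likelihood estimator (QMLE). It builds on a decomposition of integrated volatility, consistency, and a convergence rate (their Theorems 1--3), and it leads to a Wald test (their Theorem 5).

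The proof in CK, like that of Kim and Wang (2016), follows the usual route for GARCH models (Lee and Hansen, 1994; Berkes et al., 2003; Francq and Zako\"ian, 2004; Straumann and Mikosch, 2006). Consistency comes first, from a uniform convergence theorem, a rank argument, and an argmax theorem. A local analysis follows. It needs moments of the ratio of the true to the fitted volatility near the true parameter, derivative bounds computed parameter by parameter, a second rank argument, and convergence of the Hessian. Ergodicity is assumed for the last step. We know of no shorter treatment of this model.

In this paper, we replace that route with two estimates. The first is a bound on all derivatives at once, which holds because the fitted volatility has non-negative Taylor coefficients. The second is a global quadratic lower bound on the contrast, which does the work of both rank arguments. Comparing the quasi-likelihood at the estimator and at the true value then gives the rate, and the rate makes the linearization elementary. The separate consistency proof, the ratio bound, and the ergodic theorem are no longer needed. Neither are Assumptions 1(c), 1(d), 2(c), 3(a), and 3(b) of CK, including the ergodicity condition whose verification they left open.

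Several tools are borrowed. We obtain the decomposition from one use of It\^o's formula, applied to a function that CK use for another purpose in their Lemma 2(b). Comparing a growing contrast with a noise term is standard in nonlinear regression (Wu, 1981), and Lai (1994) controls martingale noise through mixed partial derivatives. Anti-concentration is a known source of lower bounds for information matrices (Chan and Ing, 2011). Our derivative bound is related to the log-convexity of positive sums (Kingman, 1961), and it takes the place of the inequality $x/(1+x)\le x^q$ used by Francq and Zako\"ian (2004) and by CK.

We prove Theorems 1 and 4 of CK in full. Their Theorems 2 and 3 omit a condition that both states be visited, without which they are false, and their Theorem 5 contains a misprint. We prove the corrected statements; see Remarks \ref{rem:states} and \ref{rem:wald}.

Section 2 recalls the model and states the decomposition. Section 3 treats the QMLE, Section 4 treats the Wald test, and Section 5 concludes. All proofs are collected in the Appendix.

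\section{The SG-It\^o model}

\subsection{Price and state processes}

Let $B_t$ be a standard Brownian motion for a filtration $(\F_t)$. The state $s_n\in\{0,1\}$ of day $n\ge1$ is $\F_{n-1}$-measurable, and we put $i_n=s_n+1$. This covers states independent of $B$, which can be placed in $\F_0$, as well as states computed from earlier returns. The initial value $\sigma_0^2$ is positive, integrable, and $\F_0$-measurable.

\begin{definition}[CK]
The log price $X_t$ follows the SG-It\^o model with parameter $\theta=(\omega_1,\omega_2,\gamma_1,\gamma_2,\beta_1,\beta_2)\in(0,\infty)^6$ if, for $t\in(n-1,n]$ and $i\in\{1,2\}$,
\begin{align*}
&dX_t=\mu\,dt+\sigma_t\,dB_t,\qquad \sigma_t=\sigma_{i_n,t},\\
&\sigma_{i,t}^2=\sigma_{n-1}^2+(t-n+1)\{\omega_i+(\gamma_i-1)\sigma_{n-1}^2\}+\beta_i\Big(\int_{n-1}^t\sigma_{i,s}\,dB_s\Big)^2 .
\end{align*}
\end{definition}

\subsection{Integrated volatility}

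Define
\[
A(\beta)=\int_0^1ue^{\beta u}du,\quad D(\beta)=\int_0^1(1-u)e^{\beta u}du,\quad
a_i=\omega_iD(\beta_i),\quad b_i=A(\beta_i)+\gamma_iD(\beta_i).
\]
Direct integration gives
\begin{equation}\label{AD}
A+D=1+\beta D=\beta^{-1}(e^\beta-1),\qquad (\beta D)'=A .
\end{equation}
Thus $a_i$ and $b_i$ are the coefficients $H_{c,i}(\theta)$ and $H_{\beta,i}(\theta)$ of CK. With $Z_n=\int_{n-1}^n\sigma_t\,dB_t$, the GARCH volatility is
\begin{equation}\label{filter}
h_n(\theta)=a_{i_n}+b_{i_n}v_{n-1}(\theta),\qquad
v_n(\theta)=\omega_{i_n}+\gamma_{i_n}v_{n-1}(\theta)+\beta_{i_n}Z_n^2,\qquad v_0(\theta)=\sigma_0^2 .
\end{equation}
At the parameter that generates the data, $v_n(\theta)=\sigma_n^2$.

\begin{theorem}\label{thm1}
(a) Under the SG-It\^o model, $\int_{n-1}^n\sigma_{i,t}^2dt=a_i+b_i\sigma_{n-1}^2+\xi_{i,n}$ a.s., where
\[
\xi_{i,n}=2\int_{n-1}^n\big(e^{(n-t)\beta_i}-1\big)\Big(\int_{n-1}^t\sigma_{i,s}\,dB_s\Big)\sigma_{i,t}\,dB_t
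\]
is a martingale difference.

(b) We have $E[\int_{n-1}^n\sigma_t^2dt\mid\F_{n-1}]=h_n(\theta)$. If $(i_{n-1},i_n)=(i,j)$, then
\begin{equation}\label{garch}
h_n(\theta)=\omega^h_{ij}+\gamma^h_{ij}h_{n-1}(\theta)+\beta^h_{ij}Z_{n-1}^2,
\end{equation}
where $\omega^h_{ij}=a_j+\omega_ib_j-\gamma_ia_ib_j/b_i$, $\gamma^h_{ij}=\gamma_ib_j/b_i$, and $\beta^h_{ij}=\beta_ib_j$.
\end{theorem}

The recursion \eqref{garch} is an algebraic consequence of \eqref{filter}, so it also holds when $\theta$ is not the true parameter. We write $\theta^h_{ij}=(\omega^h_{ij},\gamma^h_{ij},\beta^h_{ij})^T$ and $\xi_n=\xi_{i_n,n}$.

\section{Estimation procedure}

\subsection{Model setup}

As in CK, we take $\mu=0$ and observe $s_n$ and $Z_n=X_n-X_{n-1}$ for $n\le N$. For each day we also have a realized volatility $RV_n$, computed from about $M$ noisy intraday prices. The sampling scheme enters only through the error $e_n=RV_n-\int_{n-1}^n\sigma_t^2dt$. The true parameter is $\theta_0$. Appendix \ref{app:init} shows that the unknown $\sigma_0^2$ in \eqref{filter} may be replaced by any non-negative $O_p(1)$ starting value.

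\subsection{Quasi-maximum likelihood estimation}

Throughout, $N,M\to\infty$, and $|\cdot|$ is the Euclidean norm. The positive constants $C$ and $c$ may change from line to line, but they do not depend on $n$, $N$, $M$, or $\theta$. The QMLE $\est$ is a maximizer of
\[
\widehat Q_{N,M}(\theta)=-\frac1{2N}\sumn\Big[\log h_n(\theta)+\frac{RV_n}{h_n(\theta)}\Big]
\]
over the set $\Theta$ below or over its closure $\overline\Theta$.

\begin{assumption}\label{ass1}~
\begin{itemize}
\item[(a)] $\theta_0\in\Theta$, where $\Theta$ is the set on which each of $\omega_i,\gamma_i,\beta_i,\omega^h_{ij},\gamma^h_{ij},\beta^h_{ij}$ lies strictly between known positive bounds ($\omega_l<\omega_i<\omega_u$, and so on) and $\gamma^h_{ij}+\beta^h_{ij}<1$, for all $i,j\in\{1,2\}$.
\item[(b)] $\sup_nE|\xi_n|^{1+\delta}<\infty$ for some $\delta>0$.
\item[(c)] $\sup_n\|e_n\|_{L_2}\le CM^{-1/4}$.
\end{itemize}
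\end{assumption}

\begin{assumption}\label{ass2}
For $i=1,2$, the count $N_i=\#\{n\le N:i_n=i\}$ satisfies $N/N_i=O_p(1)$.
\end{assumption}

\begin{remark}\label{rem:states}
Assumption \ref{ass1} is contained in Assumptions 1(a), 1(b), and 2(b) of CK. Their Theorems 2 and 3 place no condition on the states, so they allow $s_n\equiv0$. In that case the data do not depend on $(\omega_2,\gamma_2,\beta_2)$, and no estimator is consistent. Assumption \ref{ass2} fills this gap. It is implicit in their proof of consistency, and it follows from the hypotheses of their Theorem 4; see Remark \ref{rem:equiv}.
\end{remark}

\begin{theorem}\label{thm2}
Under Assumptions \ref{ass1} and \ref{ass2}, $|\est-\theta_0|=O_p(N^{-1/2}+M^{-1/4})$. In particular, $\est\pto\theta_0$.
\end{theorem}

To state the main theorem, let $g_n=\nabla\log h_n(\theta_0)$, $\eta_n=\xi_n/h_n(\theta_0)$, and
\[
V_N=\frac1{4N}\sumn g_ng_n^T\eta_n^2,\qquad W_N=\frac1{2N}\sumn g_ng_n^T .
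\]

\begin{theorem}\label{thm3}
Let Assumption \ref{ass1} hold and $N^2/M\to0$. If $V_N\pto V$ and $W_N\pto W$ for constant matrices with $W$ invertible, then
\[
\sqrt N(\est-\theta_0)\dto N(0,W^{-1}VW^{-1}).
\]
\end{theorem}

Every hypothesis of Theorem \ref{thm3} is also a hypothesis of Theorem 4 of CK, where the invertibility of $W$ is implicit in the conclusion. Some transitions between states may never occur; for example, the states may alternate.

\section{Testing state heterogeneity}

Let $R$ be a $\nu\times6$ matrix of rank $\nu$, and consider the hypothesis $R\theta_0=r$. Equality of the two regimes corresponds to $R=I_3\otimes(1,-1)$ and $r=0$. Define $\widehat V$ and $\widehat W$ as $V_N$ and $W_N$, with $g_n$ and $\eta_n$ replaced by $\widehat g_n=\nabla\log h_n(\est)$ and $\widehat\eta_n=RV_n/h_n(\est)-1$.

\begin{theorem}\label{thm4}
Under the conditions of Theorem \ref{thm3}, $\widehat V\pto V$, $\widehat W\pto W$, and $V$ is invertible. If $R\theta_0=r$, then
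\[
N(R\est-r)^T\big(R\widehat W^{-1}\widehat V\widehat W^{-1}R^T\big)^{-1}(R\est-r)\dto\chi^2(\nu).
\]
\end{theorem}

\begin{remark}\label{rem:wald}
This gives Proposition 2 and Theorem 5 of CK. The statement of their Theorem 5 has $\widehat W\widehat V^{-1}\widehat W$ in place of its inverse. The statistic above is the one at the end of their proof.
\end{remark}

\section{Conclusions}

The asymptotic theory of the SG-It\^o model follows from the positivity of the coefficients of $h_n(\theta)$ and the quadratic growth of the contrast. Both properties can be checked from the recursion and from the law of a single day's return. The long-run behavior of the process matters only through the frequencies of the two states and the limits $V$ and $W$. It would be useful to know whether the same argument applies to GARCH-It\^o models with jumps.

\appendix
\section{Appendix}

Besides standard It\^o calculus and Girsanov's theorem, we use two facts about martingale differences.
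\begin{itemize}
\item[(M1)] For $1\le q\le2$, $E|\sum_n\zeta_n|^q\le2\sum_nE|\zeta_n|^q$ (von Bahr and Esseen, 1965).
\item[(M2)] If $E\max_n\zeta_{N,n}^2\to0$ and $\sum_n\zeta_{N,n}^2\pto s^2$ for a constant $s\ge0$, then $\sum_n\zeta_{N,n}\dto N(0,s^2)$ (Hall and Heyde, 1980, Theorem 3.2).
\end{itemize}

\subsection{Proof of Theorem \ref{thm1}}\label{app:ito}

Fix $n$ and $i$, and drop the index $i$ from the parameters. For $u\in[0,1]$, put
\[
\bar B_u=B_{n-1+u}-B_{n-1},\quad Y_u=\int_{n-1}^{n-1+u}\sigma_{i,s}\,dB_s,\quad m_u=(1-u)\sigma_{n-1}^2+u(\omega+\gamma\sigma_{n-1}^2).
\]
Then $\sigma_{i,n-1+u}^2=m_u+\beta Y_u^2$, and It\^o's formula gives
\[
d\big[(e^{\beta(1-u)}-1)Y_u^2\big]=\big[e^{\beta(1-u)}m_u-\sigma_{i,n-1+u}^2\big]du+2(e^{\beta(1-u)}-1)Y_u\,dY_u .
\]
The bracket on the left vanishes at $u=0$ and $u=1$, and $\int_0^1e^{\beta(1-u)}m_u\,du=a_i+b_i\sigma_{n-1}^2$. This is the identity in (a).

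Given $\F_{n-1}$, the equation $dY_u=(m_u+\beta Y_u^2)^{1/2}d\bar B_u$ has a Lipschitz coefficient, so $\sup_u|Y_u|$ has conditional moments of all orders. Hence $E[\xi_{i,n}|\F_{n-1}]=0$ and
\begin{equation}\label{iso}
E[Z_n^2\mid\F_{n-1}]=E\Big[\int_{n-1}^n\sigma_t^2dt\,\Big|\,\F_{n-1}\Big]=h_n(\theta).
\end{equation}
By induction on $n$, the variables $\sigma_n^2$ and $\xi_{i,n}$ are integrable. Finally, substituting $v_{n-2}=(h_{n-1}-a_i)/b_i$ in $h_n=a_j+b_j(\omega_i+\gamma_iv_{n-2}+\beta_iZ_{n-1}^2)$ gives \eqref{garch}. \qed

\subsection{Proofs of the asymptotic results}

Conditioning on $\{t^{-1}\le\sigma_0^2\le t\}\in\F_0$ preserves the model and all hypotheses, and the probability of this event tends to one as $t\to\infty$. We may therefore assume $c\le\sigma_0^2\le C$.

By \eqref{AD}, $\gamma^h_{ii}+\beta^h_{ii}-1=\beta_i^{-1}(e^{\beta_i}-1)(\gamma_i+\beta_i-1)$. Hence $\gamma_i+\beta_i\le1$ on $\overline\Theta$, and
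\[
\overline\Theta\subset\cB=[\omega_l,\omega_u]^2\times[\gamma_l,1-\beta_l]^2\times[\beta_l,1]^2 .
\]
On $\cB$ we have $h_n\ge\omega_l/2$ and $b_i\ge1/2$. Write $h_n^0=h_n(\theta_0)$, $\psi_n=h_n^0/h_n(\theta)$, $\kappa_n=\psi_n-1-\log\psi_n\ge0$, and $\Delta f=f(\theta)-f(\theta_0)$ for any function $f$. Up to a term free of $\theta$, $-\widehat Q_{N,M}$ is the sum of the contrast and the noise term
\[
K_N(\theta)=\frac1{2N}\sumn\kappa_n,\qquad G_N(\theta)=\frac1{2N}\sumn\frac{\xi_n+e_n}{h_n(\theta)} .
\]

\subsubsection{Moment bounds}

\begin{lemma}\label{lem:deriv}
(a) There are variables $H_n\ge\sup_\cB h_n$ with $\sup_nEH_n<\infty$.

(b) For every partial derivative of $\log h_n$ or $1/h_n$ of positive order, the supremum of its absolute value over $\cB$ is bounded in every $L_p$, $p<\infty$, uniformly in $n$.
\end{lemma}

\begin{proof}
Let $j$ maximize $b_j(\theta_0)$. By \eqref{garch}, $h^0_{n+1}\le C+\gamma^h_{i_nj}h_n^0+\beta^h_{i_nj}Z_n^2$, with coefficients evaluated at $\theta_0$. These coefficients are $\F_{n-1}$-measurable, so \eqref{iso} gives $Eh^0_{n+1}\le C+(1-c)Eh_n^0$. Thus $EZ_n^2=Eh_n^0\le C$. Let $\theta^+$ be the upper corner of $\cB$, and choose $\lambda>1$ with $\rho=\lambda(1-\beta_l)<1$. By \eqref{filter},
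\[
H_n:=h_n(\lambda\theta^+)\le C\Big(1+\sum_{l<n}\rho^{n-l}Z_l^2\Big).
\]
Since $h_n$ is non-decreasing in each parameter, (a) follows.

The functions $A$ and $D$ are entire with non-negative Taylor coefficients. Hence $h_n(\theta)=\sum_kc_k\theta^k$, where $k$ runs over multi-indices, of degree $\|k\|$, and all $c_k\ge0$. On $\cB$ we have $0\le\partial^\alpha\theta^k\le C\|k\|^{\|\alpha\|}\theta^k$. Jensen's inequality for the probability weights $c_k\theta^k/h_n(\theta)$ gives, for $p\ge1$,
\[
\Big|\frac{\partial^\alpha h_n(\theta)}{h_n(\theta)}\Big|^p\le C\sum_k\|k\|^{p\|\alpha\|}\frac{c_k\theta^k}{h_n(\theta)}\le C\sum_k\lambda^{\|k\|}c_k\theta^k\le CH_n .
\]
The derivatives in (b) are polynomials in these ratios and in the bounded quantity $1/h_n$.
\end{proof}

\begin{lemma}\label{lem:day}
(a) $\sup_n\|\eta_n\|_{L_p}<\infty$ for every $p<\infty$.

(b) $P(|Z_n^2-y|\le t)\le Ct^{1/4}$ for all $t>0$ and all $\F_{n-1}$-measurable $y$.
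\end{lemma}

\begin{proof}
Use the notation of Appendix \ref{app:ito} with $i=i_n$ and $\theta=\theta_0$. Since $\sigma_{n-1}^2\ge c$, we have $ch_n^0\le m_u\le Ch_n^0$ and $|m_u'|\le Ch_n^0$. By It\^o's formula, the Lamperti (1964) transform $U_u=\operatorname{arsinh}(Y_u\sqrt{\beta/m_u})$ satisfies
\[
dU_u=\sqrt\beta\,d\bar B_u-\tfrac12(\beta+m_u'/m_u)\tanh U_u\,du,\qquad U_0=0 .
\]
The drift is bounded by a constant. Therefore
\[
0\le1+\eta_n=\int_0^1\frac{m_u}{h_n^0}\cosh^2U_u\,du\le C\exp\big(2\sup_u|\bar B_u|\big),
\]
which proves (a).

By Girsanov's theorem, $U/\sqrt\beta$ is a Brownian motion independent of $\F_{n-1}$ under an equivalent measure $\widetilde P$, and $\widetilde E(dP/d\widetilde P)^2\le C$ because the drift is bounded. Under $\widetilde P$, the conditional density of $Z_n=\sqrt{m_1/\beta}\,\sinh U_1$ is at most $m_1^{-1/2}\le C$. The set $\{z:|z^2-y|\le t\}$ has length at most $2\sqrt{2t}$, so the event in (b) has $\widetilde P$-probability at most $Ct^{1/2}$. The Cauchy--Schwarz inequality gives (b).
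\end{proof}

\subsubsection{Quadratic growth of the contrast}

We first show that one transition out of each state determines the parameter.

\begin{lemma}\label{lem:alg}
For every map $\pi:\{1,2\}\to\{1,2\}$ and all $\theta\in\overline\Theta$, $|\theta-\theta_0|\le C\max_i|\Delta\theta^h_{i\pi(i)}|$.
\end{lemma}

\begin{proof}
Let $\varepsilon$ be the maximum on the right, $j=\pi(i)$, and $\ell_i=\Delta\log b_i$. The formulas for $\beta^h_{ij}$ and $\gamma^h_{ij}$ give
\begin{equation}\label{logs}
\Delta\log\beta_i=-\ell_j+O(\varepsilon),\qquad\Delta\log\gamma_i=\ell_i-\ell_j+O(\varepsilon).
\end{equation}
By the mean value theorem in the variables $(\log\beta_i,\log\gamma_i)$,
\[
(A+\gamma D)\ell_i=(\beta A'+\gamma\beta D')\,\Delta\log\beta_i+\gamma D\,\Delta\log\gamma_i
\]
at an intermediate point $(\beta,\gamma)$. There $\beta\ge\beta_l$, and $\beta+\gamma\le1$ by convexity of the exponential. Substituting \eqref{logs} and using $D+\beta D'=A$, we obtain
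\[
\ell_i=-(\beta A'/A+\gamma)\,\ell_j+O(\varepsilon).
\]
Since $0<A'<A$ on $[\beta_l,1]$, the factor in parentheses is at most $1-c$. Taking the maximum over $i$ shows that $\ell_1,\ell_2=O(\varepsilon)$. By \eqref{logs}, $\Delta\beta_i$ and $\Delta\gamma_i$ are $O(\varepsilon)$.

Next, $\omega^h_{ij}/b_j=\omega_iA(\beta_i)/b_i+\omega_jD(\beta_j)/b_j$. Hence $w_i=A(\beta_{0,i})\Delta\omega_i/b_i(\theta_0)$ satisfies
\[
w_i=-\{D(\beta_{0,j})/A(\beta_{0,j})\}\,w_j+O(\varepsilon).
\]
Since $A-D=\int_0^1(2u-1)e^{\beta u}du>0$, the same argument gives $\Delta\omega_i=O(\varepsilon)$.
\end{proof}

\begin{lemma}\label{lem:growth}
Under Assumption \ref{ass2}, for each $\epsilon>0$ there is $c_\epsilon>0$ such that, for large $N$,
\[
P\big(K_N(\theta)\ge c_\epsilon|\theta-\theta_0|^2\text{ for all }\theta\in\overline\Theta\big)\ge1-\epsilon .
\]
\end{lemma}

\begin{proof}
Let $\pi(i)$ be a most frequent successor of state $i$ in the sample. Then the set $\cT_i=\{n<N:(i_n,i_{n+1})=(i,\pi(i))\}$ has at least $(N_i-1)/2$ elements. Put $x_n=(1,h_n^0,Z_n^2)^T$. For $n\in\cT_i$, \eqref{garch} gives the linear equation
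\[
x_n^T\Delta\theta^h_{i\pi(i)}=\Delta h_{n+1}-\gamma^h_{i\pi(i)}(\theta)\,\Delta h_n .
\]
Moreover, $\log\psi\le2(\sqrt\psi-1)$ implies $\kappa_n\ge(\sqrt{\psi_n}-1)^2\ge(\Delta h_n)^2/(4H_n^2)$.

We solve three of these equations at a time. For any triple of days $\tau=\{n_1<n_2<n_3\}$, let $J_\tau$ be the determinant with rows $(1,\sigma_{n-1}^2,Z_n^2)$, $n\in\tau$, and let
\[
\Lambda_\tau=J_\tau^{-2}\Big\{\sum_{n\in\tau}(|x_n|+H_n+H_{n+1})\Big\}^6 .
\]
If $\tau\subset\cT_i$, the three vectors $x_n$ have determinant $b_i(\theta_0)J_\tau$, so Cramer's rule yields
\begin{equation}\label{cramer}
|\Delta\theta^h_{i\pi(i)}|^2\le C\Lambda_\tau\sum_{n\in\tau}(\kappa_n+\kappa_{n+1})\qquad\text{for all }\theta\in\overline\Theta .
\end{equation}

The family $\{\Lambda_\tau\}$ is tight. Indeed, the coefficient of $Z_{n_3}^2$ in $J_\tau$ is $\sigma_{n_2-1}^2-\sigma_{n_1-1}^2=\beta(Z_{n_2-1}^2-y)$, where $\beta\ge\beta_l$ and $y$ is $\F_{n_2-2}$-measurable. It is a.s.\ nonzero by Lemma \ref{lem:day}(b). Hence
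\[
J_\tau=\beta(Z_{n_2-1}^2-y)(Z_{n_3}^2-y')
\]
with $y'$ measurable for $\F_{n_3-1}$, and Lemma \ref{lem:day}(b) gives $P(|J_\tau|\le\beta_lt^2)\le Ct^{1/4}$. The sum in $\Lambda_\tau$ has bounded mean.

Choose $\phi>0$ such that, for large $N$, both sets $\cT_i$ contain at least $2\phi N^3$ triples with probability at least $1-\epsilon/2$. By tightness and Markov's inequality, there is a constant $\Lambda$ such that, with probability at least $1-\epsilon/2$, at most $\phi N^3$ of all triples in $\{1,\dots,N\}$ have $\Lambda_\tau>\Lambda$. On both events, sum \eqref{cramer} over the remaining triples in $\cT_i$. Each day lies in at most $N^2$ triples, so $\phi|\Delta\theta^h_{i\pi(i)}|^2\le C\Lambda K_N(\theta)$. Lemma \ref{lem:alg} completes the proof.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm2}}

Fix $1<q<\min(2,1+\delta)$. By Lemma \ref{lem:deriv}(b) and H\"older's inequality, the martingale differences $\xi_n\partial^\alpha(1/h_n)$ are bounded in $L_q$, and $E|e_n\partial^\alpha(1/h_n)|\le CM^{-1/4}$. Thus (M1) gives, for each $\alpha$,
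\[
\sup_{\theta\in\cB}E|\partial^\alpha G_N(\theta)|\le C(N^{1/q-1}+M^{-1/4})\to0 .
\]
On an interval, $\sup|f|\le C\int(|f|+|f'|)$. Using this in each coordinate gives $\sup_\cB|f|\le C\sum_{\alpha\in\{0,1\}^6}\int_\cB|\partial^\alpha f|$. We apply this to the entries of $\nabla^2G_N$ and take expectations. Together with the bound on the $e_n$ terms, we obtain
\begin{equation}\label{noise}
\sup_\cB|\nabla^2G_N|=o_p(1),\qquad\nabla G_N(\theta_0)=-S_N+O_p(M^{-1/4}),\qquad S_N=\frac1{2N}\sumn g_n\eta_n .
\end{equation}
By Lemmas \ref{lem:deriv} and \ref{lem:day}, the martingale differences $g_n\eta_n$ are bounded in every $L_p$, so $S_N=O_p(N^{-1/2})$.

Let $d=\est-\theta_0$. Since $\widehat Q_{N,M}(\est)\ge\widehat Q_{N,M}(\theta_0)$, on the event of Lemma \ref{lem:growth} we have
\[
c_\epsilon|d|^2\le K_N(\est)\le G_N(\theta_0)-G_N(\est)\le|\nabla G_N(\theta_0)|\,|d|+o_p(1)|d|^2 .
\]
As $\epsilon$ is arbitrary, $|d|=O_p(N^{-1/2}+M^{-1/4})$. \qed

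\subsubsection{Proof of Theorem \ref{thm3}}

By \eqref{filter}, on $\cB$ we have
\begin{equation}\label{omega}
0\le\frac{\partial h_n}{\partial\omega_i}\le C\sum_{l\le n}(1-\beta_l)^{n-l}\mathbf 1\{i_l=i\}\le C .
\end{equation}
Hence the diagonal entry of $W_N$ for $\omega_i$ is at most $CN_i/N$. Since $W$ is positive definite, Assumption \ref{ass2} holds. As $M^{-1/4}=o(N^{-1/2})$, Theorem \ref{thm2} gives $d=O_p(N^{-1/2})$.

Let $L=1+\max_{n\le N}\sup_\cB(|\nabla\log h_n|+|\nabla^2\log h_n|)$. By Lemma \ref{lem:deriv}(b), $EL^{12}\le CN$, so $L=O_p(N^{1/12})$. With probability tending to one, $L|d|\le1$ and $\est$ lies in the open set $\Theta$. Taylor's formula then gives, for all $n\le N$,
\begin{equation}\label{taylor}
|\widehat g_n-g_n|\le L|d|,\qquad|1-\psi_n(\est)-g_n^Td|\le CL^2|d|^2 .
\end{equation}
Therefore
\[
\nabla K_N(\est)=\frac1{2N}\sumn\{1-\psi_n(\est)\}\widehat g_n=W_Nd+O(L^3|d|^2)=W_Nd+o_p(N^{-1/2}).
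\]
By \eqref{noise}, the first-order condition $\nabla K_N(\est)+\nabla G_N(\est)=0$ becomes
\[
W_N\sqrt N\,d=\sqrt N\,S_N+o_p(1).
\]
For $z\in\mathbb R^6$, put $\zeta_{N,n}=z^Tg_n\eta_n/(2\sqrt N)$. Then $\sum_n\zeta_{N,n}^2=z^TV_Nz\pto z^TVz$ and $E\max_n\zeta_{N,n}^2\le(\sum_nE\zeta_{N,n}^4)^{1/2}\to0$. By (M2) and the Cram\'er--Wold device, $\sqrt N\,S_N\dto N(0,V)$. Since $W_N\pto W$, the theorem follows. \qed

\begin{remark}\label{rem:equiv}
When $W_N\pto W$, Assumption \ref{ass2} is equivalent to the invertibility of $W$. One direction was just shown, and the other follows from Lemma \ref{lem:growth} because $W_N=\nabla^2K_N(\theta_0)$. Also, $\kappa_n\le(\psi_n-1)^2/\psi_n\le C(\Delta h_n)^2$, so \eqref{omega} gives $K_N(\theta)\le CN_i/N$ when only $\omega_i$ is moved. The consistency proof of CK requires $K_N$ to stay away from zero outside each neighborhood of $\theta_0$, so it requires Assumption \ref{ass2}.
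\end{remark}

\subsubsection{Proof of Theorem \ref{thm4}}

We have $\widehat\eta_n-\eta_n=\{\psi_n(\est)-1\}(1+\eta_n)+e_n/h_n(\est)$. By \eqref{taylor},
\[
|\widehat g_n\widehat\eta_n-g_n\eta_n|\le CL^2|d|(1+|\eta_n|)+CL|e_n| .
\]
Thus the averages over $n\le N$ of $|\widehat g_n\widehat\eta_n-g_n\eta_n|^2$ and $|\widehat g_n-g_n|^2$ are $O_p(N^{-2/3})$. The Cauchy--Schwarz inequality gives $\widehat V-V_N\pto0$ and $\widehat W-W_N\pto0$.

In the notation of Lemma \ref{lem:day}, $m_u\ge ch_n^0$, and hence $E[Y_u^2|\F_{n-1}]\ge cuh_n^0$. By the It\^o isometry,
\[
E[\eta_n^2\mid\F_{n-1}]\ge\frac4{(h_n^0)^2}\int_0^1(e^{\beta(1-u)}-1)^2m_uE[Y_u^2\mid\F_{n-1}]\,du\ge c .
\]
By (M1), replacing $\eta_n^2$ with this conditional mean changes $V_N$ by $o_p(1)$. So $V-cW$ is positive semidefinite for some $c>0$, and $V$ is invertible. The $\chi^2$ limit follows from Theorem \ref{thm3} and the continuous mapping theorem. \qed

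\subsubsection{Initial value}\label{app:init}

Suppose that \eqref{filter} is started from $\vartheta\ge0$. This value may depend on the sample and on $\theta$, provided that it and its first two derivatives are $O_p(1)$ uniformly on $\cB$. Then $h_n$ is still at least $\omega_l/2$, and it changes by $(\vartheta-\sigma_0^2)b_{i_n}\prod_{l<n}\gamma_{i_l}$. This change and its first two derivatives are $O_p(1)\rho^n$, uniformly in $n$ and $\theta$.

Any sequence $\zeta_n$ bounded in $L_1$ satisfies $\sup_nn^{-2}|\zeta_n|\le\sum_nn^{-2}|\zeta_n|=O_p(1)$. Hence $RV_n$, $\xi_n$, $h_n$, and the first two derivatives of $h_n$ are $O_p(1)n^C$, again uniformly. Since $\sum_nn^C\rho^n<\infty$, the function $\widehat Q_{N,M}$, its first two derivatives, and the averages defining $V_N,W_N,\widehat V,\widehat W$ change by $O_p(N^{-1})$ uniformly on $\cB$. We absorb the change of $\widehat Q_{N,M}$ into $G_N$. Then \eqref{noise} remains true, and so do Theorems \ref{thm2}--\ref{thm4}.

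\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Berkes, I., Horv\'ath, L., and Kokoszka, P. (2003). GARCH processes: structure and estimation. \emph{Bernoulli}, 9, 201--227.

Bollerslev, T. (1986). Generalized autoregressive conditional heteroskedasticity. \emph{Journal of Econometrics}, 31, 307--327.

Chan, N. H. and Ing, C.-K. (2011). Uniform moment bounds of Fisher's information with applications to time series. \emph{Annals of Statistics}, 39, 1526--1550.

Chun, D. and Kim, D. (2021). State heterogeneity analysis of financial volatility using high-frequency financial data. arXiv:2102.13404.

Engle, R. F. (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. \emph{Econometrica}, 50, 987--1007.

Francq, C. and Zako\"ian, J.-M. (2004). Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes. \emph{Bernoulli}, 10, 605--637.

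Glosten, L. R., Jagannathan, R., and Runkle, D. E. (1993). On the relation between the expected value and the volatility of the nominal excess return on stocks. \emph{Journal of Finance}, 48, 1779--1801.

Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

Hamilton, J. D. and Susmel, R. (1994). Autoregressive conditional heteroskedasticity and changes in regime. \emph{Journal of Econometrics}, 64, 307--333.

Kim, D., Shin, M., and Wang, Y. (2022). Overnight GARCH-It\^o volatility models. arXiv:2102.13467.

Kim, D. and Wang, Y. (2016). Unified discrete-time and continuous-time models and statistical inferences for merged low-frequency and high-frequency financial data. \emph{Journal of Econometrics}, 194, 220--230.

Kingman, J. F. C. (1961). A convexity property of positive matrices. \emph{Quarterly Journal of Mathematics}, 12, 283--284.

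Lai, T. L. (1994). Asymptotic properties of nonlinear least squares estimates in stochastic regression models. \emph{Annals of Statistics}, 22, 1917--1930.

Lamperti, J. (1964). A simple construction of certain diffusion processes. \emph{Journal of Mathematics of Kyoto University}, 4, 161--170.

Lee, S.-W. and Hansen, B. E. (1994). Asymptotic theory for the GARCH(1,1) quasi-maximum likelihood estimator. \emph{Econometric Theory}, 10, 29--52.

Song, X., Kim, D., Yuan, H., Cui, X., Lu, Z., Zhou, Y., and Wang, Y. (2021). Volatility analysis with realized GARCH-It\^o models. \emph{Journal of Econometrics}, 222, 393--410.

Straumann, D. and Mikosch, T. (2006). Quasi-maximum-likelihood estimation in conditionally heteroscedastic time series: a stochastic recurrence equations approach. \emph{Annals of Statistics}, 34, 2449--2495.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Annals of Mathematical Statistics}, 36, 299--303.

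Wu, C.-F. (1981). Asymptotic theory of nonlinear least squares estimation. \emph{Annals of Statistics}, 9, 501--513.

\endgroup
\end{document}
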